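# Which Linear Preconditions Can Be Learned Safely?

Claude

*Autonomous unpublished manuscript*

## Abstract

A safe action model permits an action only where it is certainly applicable. If numeric preconditions may be arbitrary linear inequalities, no number of trajectories guarantees that a safe model is also useful. Axis-aligned boxes do have such a guarantee. In this work, we study how far beyond boxes one can go when preconditions are conjunctions from a known countable set, or *language*, of linear inequalities over unrestricted real variables.

We prove that a language is safely learnable under every distribution if and only if its preconditions are boxes over finitely many fixed, possibly nonlinear, features of the state. The sample complexity is governed by the size $\sigma$ of the language's largest irredundant subset. We show that $4^{\sigma+o(\sigma)}$ features suffice for any number of variables, and that $2\sigma$ suffice for two. No polynomial bound holds for three variables: we construct a language of $3^r$ inequalities that is safely learnable in polynomial time from $18r^2/\epsilon$ trajectories, but needs at least $(3/2)^r$ features. We also show that such a gap requires long coefficients, and we characterize the learnable languages when states are confined to a polytope.

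## 1. Introduction

A domain-independent planner needs an action model, which states when each action can be applied and what it changes. Such models are hard to write by hand, so they are often learned from successful executions. A learned model is *safe* if every action it permits is really applicable and has the predicted outcome (Stern and Juba, 2017; Juba et al., 2021). Plans made with a safe model cannot fail, but the model may be too cautious to solve new problems.

Mordoch et al. (2023) studied safe learning in numeric domains. Their N-SAM\* algorithm learns a precondition as the convex hull of the states in which the action was observed. When every conjunction of linear inequalities is possible, no safe learner permits more. Still, no number of trajectories guarantees that the hull is useful, even with two variables. They point to axis-aligned boxes as the strongest class known to have such a guarantee.

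A natural way to improve on their results is to restrict the inequalities that may appear. For example, a designer may know that a precondition has the form $\mathit{fuel}\ge\theta\cdot\mathit{distance}$ without knowing $\theta$. We call the set of candidate inequalities a *language*.

In this work, we find the limit of this approach. Over unrestricted real variables, a language of linear inequalities is safely learnable only if its preconditions become boxes after a fixed change of features. Quantitatively, a language that needs $f$ features needs $\Omega(\log f/\epsilon)$ trajectories to cover a $1-\epsilon$ fraction of new ones. The constant does not depend on the number of variables.

One might expect that efficient learning is limited to boxes as well. For two variables, the number of features is indeed proportional to the number of trajectories. For three variables, we construct a language that needs $f$ features and yet is learnable in polynomial time from $O(\log^2 f/\epsilon)$ trajectories. Thus, our lower bound is tight up to squaring the logarithm, and some efficiently learnable languages are not boxes over any polynomial number of features.

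Finally, we discuss two practical restrictions. If coefficients are polynomially bounded integers, the gap is at most polynomial. If states lie in a polytope, a language is learnable exactly when it reduces to boxes on every two-dimensional face.

## 2. Preliminaries

We consider deterministic, fully observable PDDL2.1 domains (Fox and Long, 2003), and focus on the numeric precondition of one lifted action. If $d$ numeric functions can be bound to the action's parameters, we identify a state with the vector $s\in\mathbb R^d$ of their values. A *linear inequality* has the form $a\cdot s\le b$ or $a\cdot s<b$, where $a\ne0$ is its *normal*. A finite set of points is in *convex position* if none of them lies in the convex hull of the others.

### 2.1. Learning from Positive Examples

Successful trajectories contain only positive examples of a precondition. A class can be learned from such examples without false positives exactly when its closure under intersection has finite VC dimension (Natarajan, 1987; Shvaytser, 1990; Kivinen, 1995). This parameter is a one-sided form of the star number of Hanneke and Yang (2015). Boxes pass the test (Natarajan, 1991) and halfplanes fail it (Goldberg, 1992). Hanneke et al. (2026) showed that halfspaces become learnable with membership queries, which a learner that cannot try actions does not have.

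The criterion does not say what the sets of inequalities that pass it look like. That is the question we address.

### 2.2. Orders and Convex Position

The number of features needed to turn a relation into boxes is its Ferrers, or biorder, dimension (Doignon et al., 1984). Our question is an instance of asking whether dimension is bounded in terms of the largest standard example. Knauer and Trotter (2023) showed that this fails for abstract convex geometries. Morris (2006) and Beagley (2013) related such parameters to the Erdős–Szekeres problem for planar point sets in general position.

Our two-variable argument adapts revealed preference theory. Rose (1958) proved that, with two goods, every preference cycle contains a cycle of length two. Boodaghians and Vetta (2015) proved that the graph of these short cycles is perfect, and they also exhibit a three-cycle with three goods. Our three-variable construction repeatedly substitutes flattened copies of a configuration into such a cycle. Recursive flattening is familiar from constructions of point sets without large subsets in convex position (Károlyi and Valtr, 2003).

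We use the following result. Let $E(k)$ be the largest size of a planar set with no three points collinear and no $k+1$ points in convex position. Then $E(k)\le\binom{2k-2}{k-1}$ (Erdős and Szekeres, 1935), and $E(k)\le2^{k+o(k)}$ (Suk, 2017).

## 3. Problem Definition

A *language* $L$ is a nonempty countable set of linear inequalities. The learner knows $L$. The real precondition is an unknown, possibly empty, conjunction of members of $L$. The learner receives $m$ independent trajectories from an unknown distribution. Each supplies the finite set of states in which it applied the action. The learner returns a set of permitted states, and it *fails* on a new trajectory if one of that trajectory's states is not permitted.

**Definition 1 (Safe Learnability).** A learner is *safe* if, for every real precondition and every sample satisfying it, all permitted states satisfy it. Let $m_L(\epsilon)$ be the least $m$ for which some safe learner fails with probability at most $\epsilon$, for every real precondition and distribution. The probability is over the sample and the new trajectory. The language is *safely learnable* if $m_L(\epsilon)<\infty$ for all $\epsilon>0$.

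**Definition 2 (Star).** Inequalities $\ell_1,\dots,\ell_k$ form a *star* if there are *witness* states $s_1,\dots,s_k$ such that $s_i$ violates $\ell_j$ exactly when $i=j$. Equivalently, none of the inequalities is implied by the others. Let $\sigma(L)$ be the supremum of the sizes of stars in $L$.

**Definition 3 (Box Representation).** A *box representation* of $L$ with $f$ features consists of maps $h:\mathbb R^d\to\mathbb R^f$ and $t:L\to\mathbb R^f$ such that
$$s\text{ satisfies }\ell\iff h_c(s)\le t_c(\ell)\text{ for every }c=1,\dots,f.$$
Let $\phi(L)$ be the least such $f$, or $\infty$ if there is none.

A conjunction is then also a box, whose thresholds are coordinatewise minima. It can be learned by recording the largest observed value of each feature. Allowing two-sided boxes changes $\phi$ by at most a factor of two.

**Example 1.** Let $\theta$ range over the rationals. In each of the languages $y\ge\theta x$ and $y\ge\theta x+\theta^2$, the values of $\theta$ satisfied by a given state form an interval. The middle one of any three inequalities is therefore redundant, and $\sigma=2$. The language $y\ge\theta x-\theta^2$ has $\sigma=\infty$, since $\theta$ gives the strictly largest right-hand side at $x=2\theta$.

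### 3.1. Theoretical Analysis

The next two statements are standard (see, e.g., Helmbold et al., 1990; Doignon et al., 1984). We prove them in the form we need.

**Proposition 1.** *For $0<\epsilon\le1/2$,*
$$\frac{\sigma(L)-1}{4\epsilon}\le m_L(\epsilon)\le\frac{\sigma(L)}{\epsilon}.$$
*The upper bound is attained by the closure learner, which returns the conjunction of all members of $L$ that every observed state satisfies.*

*Proof.* The closure learner is safe, since it retains every real inequality. Among $m+1$ trajectories, call one exceptional if the learner fails on it after seeing the other $m$. An exceptional trajectory has a state violating an inequality that all other trajectories satisfy. These inequalities form a star. By symmetry, the failure probability is at most $\sigma(L)/(m+1)$.

For the lower bound, take a star of size $k\ge2$ and let the real precondition be empty. Use one-step trajectories that start at $s_i$ with probability $2\epsilon/(k-1)$ for each $i<k$, and at $s_k$ otherwise. If $s_i$ is not observed, the sample satisfies $\ell_i$, so a safe learner must exclude $s_i$. The failure probability is at least $2\epsilon\,(1-2\epsilon m/(k-1))$. This exceeds $\epsilon$ when $m<(k-1)/(4\epsilon)$. ∎

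If the action is the only one in the domain and merely sets the goal fluent, every failure in the lower bound leaves a planning problem unsolved.

Suppose a state $s$ violates $\ell$. A linear order on $L$ *detects* this violation if $\ell$ comes after every inequality that $s$ satisfies.

**Lemma 3.1.**

- *(a) $\sigma(L)\le\phi(L)$.*
- *(b) $\phi(L\cup L')\le\phi(L)+\phi(L')$.*
- *(c) If $f$ linear orders together detect all violations, then $\phi(L)\le f$.*

*Proof.* (a) In a star, each $i$ has a feature $c$ with $h_c(s_i)>t_c(\ell_i)\ge h_c(s_j)$ for all $j\ne i$. One feature cannot serve two indices.

(b) Apply $\arctan$ to all features and thresholds, and concatenate the representations. Give each inequality threshold $2$ on the other language's features.

(c) Assign positive weights $\mu(\ell)$ summing to one. Let $t_c(\ell)$ be the total weight strictly after $\ell$ in order $c$. Let $h_c(s)$ be the infimum of $t_c$ over the inequalities that $s$ satisfies, or $1$ if there are none. If $s$ satisfies $\ell$, then $h(s)\le t(\ell)$. If order $c$ detects that $s$ violates $\ell$, then $h_c(s)\ge t_c(\ell)+\mu(\ell)$. ∎

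### 3.2. Assumptions

Our setting makes the following assumptions.

1. Languages are countable, as every set of conditions written in PDDL is.
2. States range over all of $\mathbb R^d$, except in Section 6.2.
3. Learners and features are not required to be computable. We treat runtime in Section 5.4.

The other parts of an action model add little to the sample complexity. As in N-SAM\*, linear effects and linear equality preconditions are handled by confining the action to the affine hull of its observed states. By the argument of Proposition 1, a new trajectory leaves this hull with probability at most $(d+1)/(m+1)$. The Boolean part is treated by Juba et al. (2021), and a union bound handles several actions.

## 4. Learnable Languages Are Boxes

We first treat two variables, and then reduce the general case to them.

### 4.1. Two Variables

A *floor* is an inequality $y\ge ax+b$ or $y>ax+b$. For floors $\ell,\ell'$, write $\ell\le_x\ell'$ if every state with first coordinate $x$ that violates $\ell$ also violates $\ell'$. This is a total preorder, and we write $<_x$ for its strict part. Two lines cross at most once, so:

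> (S) Each of the sets $\{x:\ell<_x\ell'\}$ and $\{x:\ell\le_x\ell'\}$ is empty, a half-line, or all of $\mathbb R$.

A *flag* is a pair $(\ell,x)$ of a floor and a real number. Draw an arc from $(\ell,x)$ to $(\ell',x')$ if $\ell'<_x\ell$. Two flags *clash* if there are arcs in both directions, which forces $x\ne x'$. The next lemma is Rose's theorem in this setting.

**Lemma 4.1.** *Every directed cycle contains two flags that clash.*

*Proof.* Suppose not, and take a shortest cycle among the flags of the given one. It has length at least three, and there are no other arcs between its flags. Name four consecutive flags $(\ell_i,x_i)$, $i=0,1,2,3$, so that $x_1$ is largest. If the cycle has length three, flags $0$ and $3$ coincide.

Suppose $x_2\le x_0\le x_1$. The arc $1\to2$ gives $\ell_2\le_{x_1}\ell_1$. The absence of $2\to1$ gives $\ell_2\le_{x_2}\ell_1$. By (S), $\ell_2\le_{x_0}\ell_1<_{x_0}\ell_0$. This is an arc $0\to2$, a contradiction.

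Otherwise $x_0<x_2\le x_1$. The absence of $1\to3$ gives $\ell_1\le_{x_1}\ell_3$. The absence of $0\to3$ gives $\ell_1<_{x_0}\ell_0\le_{x_0}\ell_3$. By (S), $\ell_1\le_{x_2}\ell_3<_{x_2}\ell_2$. This is an arc $2\to1$, again a contradiction. ∎

**Lemma 4.2.** *Suppose $x_1<\dots<x_k$ and consecutive flags among $(\ell_1,x_1),\dots,(\ell_k,x_k)$ clash. Then $\ell_1,\dots,\ell_k$ form a star.*

*Proof.* By (S), $\ell_{i+1}<_x\ell_i$ for all $x\le x_i$, and $\ell_i<_x\ell_{i+1}$ for all $x\ge x_{i+1}$. Hence, at $x_j$, the floor $\ell_j$ is strictly above all the others. The violating sets on this vertical line are nested, so some state on it violates only $\ell_j$. ∎

**Theorem 4.3.** *A language of floors has $\phi(L)=\sigma(L)$. Every language over $\mathbb R^2$ has $\phi(L)\le2\sigma(L)$.*

*Proof.* Let $L$ consist of floors. By Lemma 3.1(a), it suffices to show $\phi(L)\le\sigma(L)$ when $\sigma(L)$ is finite. Define the *level* of a flag as the greatest length of a sequence as in Lemma 4.2 that ends in it. Levels lie in $\{1,\dots,\sigma(L)\}$, and clashing flags have different levels. By Lemma 4.1, there is no directed cycle within a level.

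For each level $c$, require $\ell'$ to precede $\ell$ whenever $\ell'<_x\ell$ for some flag $(\ell,x)$ of level $c$. A cycle of requirements would give a cycle of flags of level $c$. Thus, the requirements extend to a linear order on $L$.

If $(x,y)$ violates $\ell$ and satisfies $\ell'$, then $\ell'<_x\ell$. The order for the level of $(\ell,x)$ therefore detects this violation, and Lemma 3.1(c) applies.

For a general language over $\mathbb R^2$, countability lets us choose coordinates in which no boundary line is vertical. The language splits into floors and mirror images of floors. Apply Lemma 3.1(b). ∎

### 4.2. Any Number of Variables

Far from the origin, only the normals matter.

**Lemma 4.4.** *Suppose $k$ inequalities have distinct normals that are in convex position and lie in an affine hyperplane missing the origin. Then they form a star.*

*Proof.* For each normal $a_i$, some affine function is positive at $a_i$ and negative at the other normals. Since the hyperplane misses the origin, this function agrees on it with a linear function $a\mapsto a\cdot v_i$. A sufficiently large positive multiple of $v_i$ violates only the $i$-th inequality. ∎

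**Theorem 4.5.** *Every language $L$ over $\mathbb R^d$ with $\sigma=\sigma(L)<\infty$ satisfies*
$$\sigma\le\phi(L)\le2\sigma E(\sigma)^2\le4^{\sigma+o(\sigma)}.$$
*Consequently, a language is safely learnable if and only if it has a box representation with finitely many features.*

*Proof.* Adding an unused variable changes neither parameter, so assume $d\ge2$. By countability, some vector $v$ has $a\cdot v\ne0$ for every normal $a$. Rescale the inequalities by positive factors so that $a\cdot v=\pm1$. Fix a sign, and let $A$ be the set of normals in the corresponding hyperplane. By Lemma 4.4, no $\sigma+1$ points of $A$ are in convex position.

Let $G\subseteq A$ be finite with no three points collinear. A generic linear map to the plane is injective on $G$ and preserves this property. Points whose images are in convex position are themselves in convex position. Hence $|G|\le E(\sigma)$.

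Choose a largest such $G$. If $|A|\ge2$, every point of $A$ lies on a line through two points of $G$. In all cases, $A$ is covered by at most $E(\sigma)^2$ lines within the hyperplane.

Consider one of these lines, $\{a_0+\theta a_1:\theta\in\mathbb R\}$. It misses the origin, so $a_0$ and $a_1$ are linearly independent. The map
$$s\mapsto(x,y)=(a_1\cdot s,\,-a_0\cdot s)$$
is therefore onto $\mathbb R^2$. It turns $(a_0+\theta a_1)\cdot s\le b$ into the floor $y\ge\theta x-b$, and likewise for strict inequalities. Since the map is onto, these floors have no star larger than $\sigma$. By Theorem 4.3, they need at most $\sigma$ features. Summing over the lines and both signs gives the upper bound.

The remaining claims follow from Lemma 3.1(a) and Proposition 1. ∎

Each feature constructed here depends on only two linear combinations of the variables. Together with Proposition 1, the theorem gives $m_L(\epsilon)=\Omega(\log\phi(L)/\epsilon)$ for large $\phi(L)$, uniformly in $d$.

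### 4.3. Limitations

Theorem 4.5 does not extend to quadratic inequalities. Consider $(ax+by-c)^2\le0$ with integer coefficients, which describes lines. The witnesses of a star are affinely independent, so $\sigma\le3$. However, for any finite set of features, an infinite subsequence of the points $(i,i^2)$ is monotone in every feature. Take three points of it. A box containing the outer two contains the middle one, while the line through them does not. This is why equations need the affine hull of Section 3.2.

The bound in Theorem 4.5 is also exponential, whereas the bound for two variables is linear. Next, we show that a superpolynomial loss is unavoidable.

## 5. An Efficiently Learnable Language That Needs Many Features

### 5.1. Overview

States are now pairs $(p,z)$ with $p=(x,y)$. We identify an affine function $\ell(p)$ with the inequality $z\ge\ell(p)$. Such functions form a star exactly when each is strictly the largest at some point $p$. In this section, we call that point its witness.

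Take indices modulo $3$, and define
$$g_0=y,\quad g_1=x-y,\quad g_2=-x,\qquad P_0=(-1,0),\quad P_1=(1,1),\quad P_2=(0,-1).$$
At $P_i$, the values of $g_{i+1},g_i,g_{i-1}$ are $-1,0,1$. This is a cycle without a clash, which Lemma 4.1 forbids for two variables.

We replace each $g_i$ by a tiny copy of the whole construction, centered at $P_i=(x_i,y_i)$. Let
$$T_i(x,y)=\bigl(10^4(x-x_i),\;10^2(y-y_i)\bigr).$$
For words $w$ over $\{0,1,2\}$, with $\lambda$ the empty word, define
$$\ell_\lambda=0,\qquad\ell_{iw}(p)=g_i(p)+10^{-6}\,\ell_w(T_ip).$$
The language $L_r$ consists of the inequalities $\ell_w$ for the $3^r$ words of length $r$.

Write $\|p\|=\max(1,|x|,|y|)$. We have $|g_i(p)|\le2\|p\|$ and $\|T_ip\|\le2\cdot10^4\|p\|$. By induction,
$$|\ell_w(p)|\le3\|p\|,\qquad|\ell_{iw}(p)-g_i(p)|\le0.06\,\|p\|.\tag{1}$$
In particular, all coefficients in $L_r$ are multiples of $10^{-6r}$ of absolute value at most $3$.

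The analysis uses the regions
$$H^\pm=\{\pm x\ge4\max(1,|y|)\},\qquad V^\pm=\{\pm y\ge8\},$$
$$U^\pm=\{p\in V^\pm:|y|\ge4|x|\},\qquad Q_i=P_i+[-0.1,0.1]^2.$$
We call the seven regions $H^+,H^-,U^+,U^-,Q_0,Q_1,Q_2$ *ordered*.

**Lemma 5.1.**

- *(a) On each ordered region, every difference $g_i-g_j$ with $i\ne j$ has constant sign and absolute value at least $\|p\|/2$.*
- *(b) Each $T_i$ maps each of $H^+,H^-,V^+,V^-$ into itself.*
- *(c) Each $T_i$ maps $V^\pm\setminus U^\pm$ into $H^+\cup H^-$.*
- *(d) Each $T_i$ maps $\mathbb R^2\setminus Q_i$ into $H^+\cup H^-\cup V^+\cup V^-$.*

*Proof.* (a) Up to sign, the differences are $2y-x$, $2x-y$ and $x+y$. On $H^\pm$, the $x$ term has size at least $|x|=\|p\|$, and the $y$ term has size at most $|x|/2$. On $U^\pm$, the roles are exchanged. On $Q_i$, each difference is within $0.3$ of its value at $P_i$, which is a nonzero integer, and $\|p\|\le1.1$.

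For the remaining parts, write $T_ip=(x',y')$.

(b) On $H^\pm$, $x'$ has the sign of $x$, with $|x'|\ge7500|x|$ and $|y'|\le50|x|$. On $V^\pm$, we have $\pm y'\ge700$.

(c) Here $|x|>|y|/4\ge2$. Hence $|x'|\ge5000|x|$ and $|y'|\le450|x|$.

(d) If $|y'|\ge8$, we are done. Otherwise $|y-y_i|<0.08$, so $|x-x_i|>0.1$ and $|x'|>1000$. ∎

By (1) and Lemma 5.1(a):

> (O) On an ordered region, any $\ell_{iw}$ and $\ell_{jw'}$ with $i\ne j$ compare as $g_i$ and $g_j$ do.

### 5.2. Sample Complexity

**Theorem 5.2.** *For $r\ge1$, $\sigma(L_r)\le18r^2$. Hence $m_{L_r}(\epsilon)\le18r^2/\epsilon$.*

*Proof.* Let $\sigma_r(R)$ be the largest size of a star in $L_r$ whose witnesses lie in $R$. This quantity is subadditive in $R$, and $\sigma_0(R)\le1$. We use two observations about a star.

- Its members with first letter $i$ and witnesses in $R$ give, after deleting that letter, a star in $L_{r-1}$ with witnesses in $T_i(R)$.
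- By (O), its members with witnesses in one ordered region all have the same first letter.

With Lemma 5.1(b), these give $\sigma_r(H^\pm)\le\sigma_{r-1}(H^\pm)$. Thus $\sigma_r(H^\pm)\le1$.

Next, consider witnesses in $V^+$. Those in $U^+$ number at most $\sigma_{r-1}(V^+)$. By Lemma 5.1(c), the others number at most two for each first letter. Thus $\sigma_r(V^+)\le6r+1$, and the same holds for $V^-$.

Finally, take any star. Call a member with first letter $i$ *central* if its witness lies in $Q_i$. In that case, (O) shows that no member starts with $i-1$. Of any two distinct letters, one is the other minus one modulo $3$. Hence all central members have the same first letter, and there are at most $\sigma_{r-1}(\mathbb R^2)$ of them.

By Lemma 5.1(d), each first letter contributes at most $2+2(6(r-1)+1)=12r-8$ other members. Therefore
$$\sigma_r(\mathbb R^2)\le\sigma_{r-1}(\mathbb R^2)+36r-24.$$
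Summing gives $\sigma(L_r)\le18r^2-6r+1$. ∎

### 5.3. Number of Features

**Theorem 5.3.** *$\phi(L_r)\ge(3/2)^r$.*

*Proof.* Let $p_\lambda=(0,0)$ and $p_{iw}=T_i^{-1}p_w$. By induction, $\|p_w\|\le1.1$ and $p_{iw}\in Q_i$.

For distinct words of equal length, write $w\to w'$ if, at the first position where they differ, the letter of $w'$ is that of $w$ plus one. We claim that
$$w\to w'\quad\Longrightarrow\quad\ell_{w'}(p_w)<\ell_w(p_w).$$
If the first letters differ, this is (O) on $Q_i$, where $i$ is the first letter of $w$. Otherwise, deleting the common first letter multiplies the difference by $10^6$, and induction applies.

Choose $z_w$ slightly below $\ell_w(p_w)$. Then the state $s_w=(p_w,z_w)$ violates $\ell_w$ and satisfies every $\ell_{w'}$ with $w\to w'$.

Given a box representation, color each word $w$ by a feature $c$ with $h_c(s_w)>t_c(\ell_w)$. If $w$ has color $c$ and $w\to w'$, then
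$$t_c(\ell_w)<h_c(s_w)\le t_c(\ell_{w'}).$$
For any prefix $u$, three words starting with $u0$, $u1$ and $u2$ form a directed cycle, so they cannot share a color. Thus, every node in the prefix tree of a color class has at most two children. Each class contains at most $2^r$ of the $3^r$ words. ∎

The same bound holds for every safe learner that outputs boxes over fixed features and whose failure probability tends to zero. To see this, let $\ell_{w'}$ be the real precondition and sample uniformly from $\{s_w:w\to w'\}$. The learner must sometimes output a box that contains all these states and excludes $s_{w'}$. The proof uses nothing more about $t(\ell_{w'})$.

Theorems 4.5, 5.2 and 5.3 give the following.

**Corollary 1.** *For each $d\ge3$, the largest value of $\phi(L)$ among languages over $\mathbb R^d$ with $\sigma(L)\le k$ lies between $2^{\Omega(\sqrt k)}$ and $2^{O(k)}$.*

### 5.4. Runtime

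The closure learner can be run without listing $L_r$. For a state $s$, define its *local copies* by $s^\lambda=s$ and
$$s^{ui}=\bigl(T_ip,\;10^6(z-g_i(p))\bigr),\qquad\text{where }s^u=(p,z).$$
Then $s$ satisfies $\ell_{uw}$ exactly when $s^u$ satisfies $\ell_w$.

With $s^u=(p,z)$, say that $s$ is *above* $u$ if $z>3\|p\|$, and *below* $u$ if $z<-3\|p\|$. Otherwise, $u$ is *open* for $s$. By (1), a state above $u$ satisfies every inequality with prefix $u$, and a state below $u$ violates all of them.

In Algorithm 1, words stand for their inequalities. The procedure Prune repeatedly deletes an inequality implied by the remaining ones, using linear programming.

**Algorithm 1: Safe learning of $L_r$ from a set $S$ of observed states**

1. Set $B_0=\{\lambda\}$. For $k=1,\dots,r$, set $B_k=\mathrm{Prune}(\{iw:i\in\{0,1,2\},\,w\in B_{k-1}\})$.
2. Define $\mathrm{Search}(u)$ by the first case that applies:
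   - If some state in $S$ is below $u$, return $\emptyset$.
   - If all states in $S$ are above $u$, return $\{uw:w\in B_{r-|u|}\}$.
   - If $|u|=r$, return $\{u\}$ if all states in $S$ satisfy $\ell_u$, and $\emptyset$ otherwise.
   - Otherwise, return $\mathrm{Search}(u0)\cup\mathrm{Search}(u1)\cup\mathrm{Search}(u2)$.
3. Return the conjunction of $\mathrm{Prune}(\mathrm{Search}(\lambda))$.

**Theorem 5.4.** *For $r\ge1$, Algorithm 1 returns the closure learner's precondition as a conjunction of at most $18r^2$ linear inequalities. On rational states, its runtime is polynomial in $r$ and the bit size of $S$.*

*Proof.* By induction, the conjunction of $B_k$ is equivalent to that of $L_k$. Hence $\mathrm{Search}(u)$ is equivalent to the conjunction of all inequalities with prefix $u$ that every state in $S$ satisfies. Every output of Prune is a star, so Theorem 5.2 bounds its size.

We claim that a state $(p,z)$ has at most nine open words of each length. If the letter $i$ is open, then $|z-g_i(p)|\le0.06\|p\|$. This implies that $\lambda$ is open. Applying this to local copies shows that prefixes of open words are open. By Lemma 5.1(a), it also implies that at most one letter is open when $p$ lies in an ordered region. Induction on the length now gives three bounds.

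- If $p\in H^\pm$, at most one word is open, by Lemma 5.1(b).
- If $p\in V^\pm$, at most three are open. In $U^\pm$, at most one letter is open and its image lies in $V^\pm$. Outside $U^\pm$, all three images lie in $H^+\cup H^-$.
- In general, at most nine are open. In any $Q_i$, at most one letter is open. Elsewhere, Lemma 5.1(d) bounds each letter's contribution by three.

Search branches only at a word that is open for some state in $S$. It therefore makes at most $27r|S|+1$ calls, each contributing at most $18r^2$ inequalities. All numbers have polynomial bit size, so the linear programs take polynomial time. ∎

## 6. Discussion: Bounded Coefficients and Bounded Variables

So far, we placed no bound on coefficients or on state variables. We now consider each restriction.

### 6.1. Bounded Coefficients

The coefficients of $L_r$ have $O(r)$ digits. The next theorem shows that its gap cannot be obtained with asymptotically fewer.

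**Theorem 6.1.** *Suppose a language over $\mathbb R^d$ has $n$ distinct normals, all integer vectors with entries of absolute value at most $W$. Then*
$$\phi(L)\le n\le2d^2W^3\,\sigma(L).$$

*Proof.* Inequalities with the same normal are nested, so one order detects all their violations. This gives $\phi(L)\le n$.

Group the normals by the position of the first nonzero entry, the value of that entry, and the squared Euclidean length. There are at most $d\cdot2W\cdot dW^2$ groups. Each group lies on a sphere and in an affine hyperplane missing the origin. By Lemma 4.4, it has at most $\sigma(L)$ members. ∎

Multiplying $L_r$ by $10^{6r}$ gives integer coefficients with $W\le3\cdot10^{6r}$. Hence, for every fixed $d\ge3$, the largest possible ratio $\phi/\sigma$ is $W^{\Theta(1)}$.

### 6.2. Bounded Variables

Suppose all states lie in a set $X$. Define learnability, $\sigma_X$ and $\phi_X$ using only states in $X$. Proposition 1 and Lemma 3.1 hold unchanged, but more languages may be learnable.

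**Example 2.** Consider $2^ix+2^jy+2^kz\le1$ with integer exponents. This language is not learnable over $\mathbb R^3$, by Lemma 4.4 applied to the normals $(1,2^j,4^j)$. It is learnable over $[0,1]^3$. By Ramsey's theorem, every sufficiently large set of its inequalities contains three along which each exponent is constant or strictly monotone. The middle normal is coordinatewise at most the average of the other two, so its inequality is redundant.

**Theorem 6.2.** *Let $X$ be a bounded convex polytope of dimension at least two. A language is safely learnable over $X$ if and only if $\phi_F(L)<\infty$ for every two-dimensional face $F$ of $X$.*

*Proof.* Suppose $\sigma_X(L)<\infty$, and fix a face $F$. Inequalities whose truth is constant on its plane need one feature. In generic coordinates on that plane, the others are floors and mirror images of floors. By symmetry and Lemma 3.1(b), it suffices to treat the floors.

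Let $F_x$ be the vertical section of $F$ at $x$. Call a flag $(\ell,x)$ *inner* if some but not all states of $F_x$ violate $\ell$. For inner flags, the witnesses in Lemma 4.2 can be chosen in $F$. Indeed, a witness cannot lie above $F_x$, and one below $F_x$ can be raised to its bottom endpoint. The proof of Theorem 4.3, restricted to inner flags, thus gives finitely many orders that detect all violations with inner flags.

In any remaining violation, the top endpoint of $F_x$ violates $\ell$. This endpoint lies on an upper edge $e$ of $F$. The points of $e$ violating $\ell$ form an initial or a final part of $e$. Order all floors by inclusion of the maximal initial part of $e$ that violates them, breaking ties arbitrarily. Do the same for final parts. Every floor satisfied by a state of $F_x$ is satisfied by the top endpoint, so one of these two orders detects the violation. Thus $\phi_F(L)<\infty$.

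Conversely, concatenate the thresholds of all two-dimensional faces into a vector $t(\ell)$. By Ramsey's theorem, any sufficiently large star over $X$ contains $\ell_1,\ell_2,\ell_3$ along which every coordinate of $t$ is monotone. Then $t(\ell_2)\ge\min(t(\ell_1),t(\ell_3))$. Hence $\ell_1$ and $\ell_3$ imply $\ell_2$ on every two-dimensional face.

Let $s$ be the witness of $\ell_2$. Consider the points of $X$ at which the left-hand sides of $\ell_1$ and $\ell_3$ have the same values as at $s$. The left-hand side of $\ell_2$ attains its maximum over this section at a vertex. Since the section is cut out by two equations, that vertex lies in a two-dimensional face of $X$. It satisfies $\ell_1$ and $\ell_3$ and violates $\ell_2$, a contradiction. Thus $\sigma_X(L)<\infty$. ∎

## 7. Conclusion and Future Work

We studied which restrictions on linear preconditions restore a distribution-free guarantee for safe learning. Over unrestricted real variables, the learnable languages of linear inequalities are exactly those that are boxes over finitely many features. For two variables, or for polynomially bounded integer coefficients, this equivalence loses at most a polynomial factor. With three variables and long coefficients, a language can be learnable in polynomial time and still need exponentially many features.

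Two questions remain open. The first is the correct exponent in Corollary 1, which lies between $\sqrt k$ and $k$. The second is whether a language that is learnable over a polytope has a finite box representation on the whole polytope. Theorem 6.2 provides one only on each two-dimensional face.
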